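\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,url}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ko}{d_{\operatorname{Ko}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\artanh}{\operatorname{artanh}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Optimal bounds on the distances between Student and normal distributions, for all degrees of freedom and all dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kolmogorov distance between the Student distribution with $p$ degrees of freedom and the standard normal distribution is shown to be less than $C/(p+1/6)$ for all real $p>0$, where $C=0.158\dots$. The factor $C$ is optimal and, for this factor, so is the shift $1/6$. This sharpens the bound $C/p$, proved by Pinelis for $p\ge4$. In each dimension $k$, the total variation distance between the standard $k$-variate Student distributions with $p$ and $q$ degrees of freedom is shown to be less than $C_k(1/p-1/q)$ whenever $0<p<q\le\infty$, with an explicit and optimal $C_k$. For $k=1,2$, the bounds come from an optimal inequality between the total variation distance and the logarithm of the maximal density ratio. The proofs do not use a computer.
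\end{abstract}

\tableofcontents

\section{Summary and discussion}

For an integer $k\ge1$ and a real $p>0$, the standard $k$-variate Student distribution with $p$ degrees of freedom has the density
\[
f_{k,p}(x):=\frac{\Gamma(\frac{p+k}2)}{(\pi p)^{k/2}\,\Gamma(\frac p2)}\Big(1+\frac{|x|^2}p\Big)^{-(p+k)/2},\qquad x\in\R^k .
\]
Its limit $f_{k,\infty}$ as $p\to\infty$ is the standard normal density. For $k=1$, let $F_p$ be the corresponding distribution function, and put $\varphi:=f_{1,\infty}$ and $\Phi:=F_\infty$. For $0<p<q\le\infty$, the total variation and Kolmogorov distances are
\[
d_k(p,q):=\frac12\int_{\R^k}|f_{k,p}-f_{k,q}|,\qquad
\ko(p,q):=\sup_{x\in\R}|F_p(x)-F_q(x)|.
\]
We write $\ko(p):=\ko(p,\infty)$ and use the convention $1/\infty=0$.

Pinelis \cite{pin} proved that
\begin{equation}\label{eq:half}
\ko(p,q)=\tfrac12\,d_1(p,q)\qquad(0<p<q\le\infty),
\end{equation}
and that
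\begin{equation}\label{eq:old}
\ko(p,q)<C/p\qquad(4\le p<q\le\infty).
\end{equation}
Here, with $x_0:=\sqrt{1+\sqrt2}$,
\[
C:=\frac{(x_0^3+x_0)\varphi(x_0)}4=\frac14\sqrt{\frac{7+5\sqrt2}{\pi e^{1+\sqrt2}}}=0.1582\dots,
\]
and he showed that $p\,\ko(p)\to C$ as $p\to\infty$. Our first result removes the restriction $p\ge4$, gives the exact second-order correction, and takes $q$ into account.

\begin{theorem}\label{th:one}
For all real $p>0$,
\begin{equation}\label{eq:main}
\ko(p)<\frac C{p+1/6}.
\end{equation}
Moreover,
\begin{alignat}{2}
\ko(p,q)&<C\Big(\frac1p-\frac1q\Big)&\quad&\text{if } 0<p<q\le\infty,\label{eq:lip1}\\
\ko(p,q)&<C\Big(\frac1{p+1/6}-\frac1{q+1/6}\Big)&&\text{if } \tfrac16\le p<q\le\infty.\label{eq:shift}
\end{alignat}
\end{theorem}

To state the other results, put $s:=k/2$ and
\[
C_k:=\frac{u^se^{-u}(1+u-s)}{\Gamma(s)}\bigg|_{u=(s-\sqrt s)_+}^{u=s+\sqrt s},\qquad
L_k(p,q):=\ln\max_{x\in\R^k}\frac{f_{k,q}(x)}{f_{k,p}(x)},
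\]
where $z_+:=\max(z,0)$. Thus $C_1=2C$ and $C_2=4/e^2$. The maximum is attained where $|x|^2=k$ (Lemma~\ref{lem:score}), so that $L_k(p,q)$ is explicit. Theorem~\ref{th:one} will be deduced from

\begin{theorem}\label{th:ratio}
If $k\in\{1,2\}$ and $0<p<q\le\infty$, then
\begin{equation}\label{eq:ratio}
d_k(p,q)<\frac{2C_k}k\,L_k(p,q).
\end{equation}
\end{theorem}

Inequality \eqref{eq:lip1} has an analogue in every dimension.

\begin{theorem}\label{th:all}
If $k\ge1$ and $0<p<q\le\infty$, then
\begin{equation}\label{eq:lip}
d_k(p,q)<C_k\Big(\frac1p-\frac1q\Big).
\end{equation}
For $k\ge3$ one has the stronger bound
\begin{equation}\label{eq:weight}
d_k(p,q)<C_k\int_p^q\frac{\nu+\min\big(4,\frac83+\frac4{3\nu}\big)}{\nu+k+2}\,\frac{\mathrm d\nu}{\nu^2}.
\end{equation}
\end{theorem}

The next statement shows in what sense these bounds are exact.

\begin{proposition}\label{prop:sharp}
Fix $k\ge1$ and let $p\to\infty$. Then $d_k(p,q)\sim C_k(1/p-1/q)$ uniformly in $q\in(p,\infty]$, and
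\begin{equation}\label{eq:exp}
d_k(p,\infty)=C_k\Big(\frac1p-\frac{3k-2}{6p^2}\Big)+O(p^{-3}).
\end{equation}
For $q=\infty$, the right-hand sides of \eqref{eq:ratio} and \eqref{eq:weight} have the same expansion. Consequently, none of the constant factors in \eqref{eq:main}--\eqref{eq:weight} can be decreased and, with the factor $C$, the shift $1/6$ in \eqref{eq:main} and \eqref{eq:shift} cannot be increased.
\end{proposition}

In particular, the relative error of the bound \eqref{eq:main} is $O(p^{-2})$, whereas that of $C/p$ is asymptotic to $1/(6p)$. For example, the numerical value $\ko(30)\approx0.005244$ is reported in \cite{cook}; at $p=30$ one has $C/(p+1/6)\approx0.005245$ and $C/p\approx0.005274$.

A second, more elaborate bound on $\ko(p)$ is given in \cite{pin} for $p\ge50/29$. With $a:=1/p$, it is the maximum over $x>0$ of
\begin{multline*}
B(a,x):=\frac{ax\varphi(x)}{96}\big[24(x^2+1)+a(3x^6-7x^4-5x^2-3)+5a^2x^2\big]\\
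+\frac{11a^3}{256}\big(2\Phi(x)-1\big).
\end{multline*}
The bound \eqref{eq:main} is smaller for every such $p$. Indeed, $3x_0^6-7x_0^4-5x_0^2-3=-4(x_0^2+1)$ and $x_0^2+1=\sqrt2\,x_0^2$, whence
\[
B(a,x_0)>Ca\Big(1-\frac a6+\frac{5a^2}{24\sqrt2}\Big)>Ca\Big(1-\frac a6+\frac{a^2}{36}\Big)>\frac C{p+1/6}.
\]

The use of the maximal density ratio in this problem is due to D\"umbgen, Samworth and Wellner \cite{dsw}. They noted the general inequality
\begin{equation}\label{eq:dsw}
d_k(p,q)\le1-e^{-L_k(p,q)},
\end{equation}
which follows at once from $f_{k,p}\ge e^{-L_k(p,q)}f_{k,q}$. They also showed that $L_1(p,\infty)<1/(2p)$ for $p\ge2$, so that $\ko(p)\le1/(4p)$ for such $p$. By \eqref{eq:dsw}, $d_k\le L_k$. Theorem~\ref{th:ratio} replaces the factor $1$ here by the optimal ones, $4C=0.632\dots$ for $k=1$ and $4/e^2=0.541\dots$ for $k=2$. Whether \eqref{eq:ratio} holds for $k\ge3$ is not settled in this paper.

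Stein-type methods give bounds of order $1/p$ on $d_1(p,\infty)$ with larger constants; see \cite{cpu,lrs,es}. Asymptotic error estimates, with unspecified constants in the remainders, are given by Shafiei and Saberali \cite{ss} and Ouimet \cite{oui}. For $k=1$, the second term in \eqref{eq:exp} can be read off from Fisher's expansion \cite{fisher} of $F_p$; what is new in \eqref{eq:main} is an inequality that has this term and holds for all $p$. In higher dimensions, error bounds for scale mixtures and for Student distributions can be found in \cite{fus,oui2,is}. We are not aware of earlier non-asymptotic bounds with the optimal constants $C_k$ for general $k$, or of an earlier proof of \eqref{eq:lip1}.

\section{Proofs}

The argument in \cite{pin} bounds the difference of two densities and then verifies polynomial inequalities by computer algebra. Here we bound instead the $L^1$ norm of the derivative of the density in the number of degrees of freedom, and then integrate. One observation is taken from \cite{mono,pin}, where it is made for $k=1$: the logarithmic derivative of the density in $p$ is maximal at the same points for all $p$ (Lemma~\ref{lem:score}).

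The derivative is represented in two ways. First, after a change of variable, it is a Taylor remainder for a natural exponential family (Lemma~\ref{lem:taylor}). This reduces Theorem~\ref{th:ratio} to a bound on $\E(1-Z^2)_+$, where $Z$ is a standardized member of that family. For $k=2$ this expectation is constant. For $k=1$ it is monotone in the parameter (Lemma~\ref{lem:J}). To prove this we combine Stein's covariance identity \cite{stein} with the classical method of counting sign changes \cite{karlin}; see \cite{aow} for a use of that method with beta distributions. Second, on the logarithmic scale the derivative is a convolution of a positive kernel with a function whose $L^1$ norm is explicit (Lemmas~\ref{lem:conv} and~\ref{lem:Omega}). This handles $k\ge3$.

Subsection~\ref{ss:main} states the lemmas and derives the results of Section~1 from them. The lemmas are proved in Subsection~\ref{ss:lemmas}.

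\subsection{Statements of the lemmas and derivation of the main results}\label{ss:main}

Fix $k$. The number of degrees of freedom will be written as $2t$, and
\[
s:=k/2,\qquad n:=s+t,\qquad u:=|x|^2/2,\qquad y:=u-s.
\]
With $\psi:=\Gamma'/\Gamma$, put
\begin{gather*}
\kappa(t):=\psi'(t)-\frac1t=\sum_{j\ge0}\frac1{(t+j)^2(t+j+1)},\\
m(t):=\psi(n)-\psi(t)-\ln\frac nt=\int_t^{t+s}\kappa,\qquad
S(t):=\frac12\int_{\R^k}|\partial_tf_{k,2t}(x)|\dd x .
\end{gather*}
By Tonelli's theorem,
\begin{equation}\label{eq:path}
d_k(p,q)\le\int_{p/2}^{q/2}S(t)\dd t\qquad(0<p<q\le\infty).
\end{equation}

Let $G$ have the gamma density $u^{s-1}e^{-u}/\Gamma(s)$; this is the law of $u$ under $f_{k,\infty}$. For any polynomial $P$,
\begin{equation}\label{eq:stein}
\frac{\mathrm d}{\mathrm du}\big[u^se^{-u}P(y)\big]=u^{s-1}e^{-u}\big[(s+y)P'(y)-yP(y)\big].
\end{equation}
Taking $P(y)=1+y$, we get
\begin{equation}\label{eq:Ck}
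C_k=\E\big(s-(G-s)^2\big)_+ .
\end{equation}

\begin{lemma}\label{lem:score}
With $\eta:=n/(n+y)$,
\begin{equation}\label{eq:score}
\ell_t:=\partial_t\ln f_{k,2t}(x)=m(t)-(\eta-1-\ln\eta).
\end{equation}
For $0<p<q\le\infty$, the ratio $f_{k,q}/f_{k,p}$ is maximal where $y=0$, and
\begin{equation}\label{eq:L}
L_k(p,q)=\int_{p/2}^{q/2}m(t)\dd t.
\end{equation}
Also, for all $t>0$,
\begin{equation}\label{eq:kappa}
1<2t^2\kappa(t)<1+\min\Big(\frac1{3t},\frac1{t+1}\Big).
\end{equation}
\end{lemma}

Let $\Lambda(t):=\ln\big(\Gamma(s)\Gamma(t)/\Gamma(s+t)\big)$. Under $f_{k,2t}$, the variable $v:=\ln(1+u/t)$ has the density
\[
\pi_t(v):=(1-e^{-v})^{s-1}e^{-tv-\Lambda(t)},\qquad v>0.
\]
Its mean is $\mu_t:=-\Lambda'(t)=\psi(n)-\psi(t)$, and its variance is $\sigma_t^2:=\Lambda''(t)$. Let $V_t$ have the density $\pi_t$, and put
\[
Z_t:=(V_t-\mu_t)/\sigma_t,\qquad J(t):=\E(1-Z_t^2)_+=\E(Z_t^2-1)_+ .
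\]

\begin{lemma}\label{lem:taylor}
For all $t>0$,
\[
S(t)<\int_0^1(1-b)\,\sigma_{t+b}^2\,J(t+b)\dd b
\quad\text{and}\quad
m(t)=\int_0^1(1-b)\,\sigma_{t+b}^2\dd b .
\]
\end{lemma}

\begin{lemma}\label{lem:J}
If $k=1$, then $J$ is strictly increasing on $(0,\infty)$ and tends to $C_1/s$ at $\infty$.
\end{lemma}

\begin{lemma}\label{lem:m}
If $k=1$, then $m(p/2)<\min(p^{-2},2/p)$ for all $p>0$, and $m(p/2)<(p+1/6)^{-2}$ for all $p\ge1/6$.
\end{lemma}

Next, under $f_{k,2t}$ the variable $\xi:=\ln u$ has the density
\[
g_t(\xi):=t^{-s}e^{-\Lambda(t)}u^s(1+u/t)^{-n},\qquad u=e^\xi .
\]
With primes denoting derivatives in $\xi$, put
\[
h_t:=g_t-g_t',\qquad \Omega(t):=\frac12\int_\R|h_t'| .
\]

\begin{lemma}\label{lem:conv}
For all $t>0$, $S(t)\le\kappa(t)\,\Omega(t)$.
\end{lemma}

\begin{lemma}\label{lem:Omega}
If $k\ge3$, then $\Omega(t)<C_k\,(t+1)/(n+1)$ for all $t>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:ratio}]
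If $k=2$, then $V_t$ is exponential, and so $J(t)=C_2/s$ for all $t$ by \eqref{eq:Ck}. If $k=1$, then $J(t)<C_1/s$ by Lemma~\ref{lem:J}. In both cases Lemma~\ref{lem:taylor} gives $S(t)<(C_k/s)\,m(t)$. Now apply \eqref{eq:path} and \eqref{eq:L}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
By \eqref{eq:half}, \eqref{eq:ratio} and \eqref{eq:L},
\[
\ko(p,q)<2C\,L_1(p,q)=C\int_p^qm(\nu/2)\dd\nu .
\]
So Lemma~\ref{lem:m} yields \eqref{eq:lip1} and \eqref{eq:shift}, and hence also \eqref{eq:main} for $p\ge1/6$.

Let $0<p<1/6$. By the same lemma,
\[
L_1(p,\infty)<\int_p^{1/6}\frac{\mathrm d\nu}\nu+\frac12\int_{1/6}^\infty\frac{\mathrm d\nu}{(\nu+1/6)^2}
=\ln\frac1{6p}+\frac32<\ln\frac1p .
\]
By \eqref{eq:half} and \eqref{eq:dsw}, $\ko(p)<(1-p)/2$. It remains to note that $\frac12(1-p)(p+\frac16)<\frac5{36}<C$ for $p<1/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
For $k=1$, \eqref{eq:lip} is \eqref{eq:lip1}. For $k=2$ one has $m(t)=1/t-\ln(1+1/t)<1/(2t^2)$, so that \eqref{eq:lip} follows from \eqref{eq:ratio} and \eqref{eq:L}. For $k\ge3$, Lemmas~\ref{lem:conv} and~\ref{lem:Omega} and \eqref{eq:kappa} give
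\[
S(t)<\frac{C_k}{2t^2}\Big(1+\min\Big(\frac1{3t},\frac1{t+1}\Big)\Big)\frac{t+1}{t+s+1}.
\]
Inserting this into \eqref{eq:path} and substituting $t=\nu/2$, we get \eqref{eq:weight}. The first fraction in \eqref{eq:weight} is less than $1$, whence \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $A:=\{x\in\R^k\colon y^2<s\}$, which is a bounded set. By \eqref{eq:score} and \eqref{eq:kappa}, $2t^2\ell_tf_{k,2t}\to(s-y^2)f_{k,\infty}$ uniformly on $A$ as $t\to\infty$. So, by \eqref{eq:Ck},
\[
d_k(p,q)\ge\int_{p/2}^{q/2}\Big(\int_A\ell_tf_{k,2t}\Big)\dd t=\big(C_k+o(1)\big)\Big(\frac1p-\frac1q\Big),
\]
uniformly in $q$. With \eqref{eq:lip}, this proves the first claim.

Now let $t=p/2$ and $L:=L_k(p,\infty)$. The standard expansion $\kappa(t)=\frac1{2t^2}+\frac1{6t^3}+O(t^{-5})$ and \eqref{eq:L} give
\begin{equation}\label{eq:Lexp}
\frac Ls=\frac1{2n}+\frac{3s+1}{12n^2}+O(n^{-3})=\frac1p-\frac{3k-2}{6p^2}+O(p^{-3}).
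\end{equation}
The first fraction in \eqref{eq:weight} is $1-(k-\frac23)/\nu+O(\nu^{-2})$. Hence, for $q=\infty$, the right-hand sides of \eqref{eq:ratio} and \eqref{eq:weight} both have the expansion in \eqref{eq:exp}. This proves the upper estimate in \eqref{eq:exp}.

For the lower estimate, note that $\ln(f_{k,p}/f_{k,\infty})=-L+y-n\ln(1+y/n)$. So, uniformly on $A$,
\[
1-\frac{f_{k,p}}{f_{k,\infty}}
=\frac Ls(s-y^2)+\frac1{n^2}\Big[\frac{3s+1}{12}y^2+\frac{y^3}3-\frac{(s-y^2)^2}8\Big]+O(n^{-3}).
\]
The expression in square brackets equals $(s+y)P'(y)-yP(y)$ for
\[
P(y):=-\tfrac1{24}(s-y^2)(3y+1).
\]
The function $u^se^{-u}P(y)$ vanishes at $u=(s-\sqrt s)_+$ and at $u=s+\sqrt s$. By \eqref{eq:stein}, the bracket therefore integrates to $0$ over $A$ against $f_{k,\infty}$. Thus
\[
d_k(p,\infty)\ge\int_A(f_{k,\infty}-f_{k,p})=C_kL/s+O(n^{-3}),
\]
and \eqref{eq:exp} follows from \eqref{eq:Lexp}. The optimality claims are immediate from \eqref{eq:exp}.
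\end{proof}

\subsection{Proofs of the lemmas}\label{ss:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Differentiating the logarithm of the density, we get
\[
\ell_t=\psi(n)-\psi(t)-\frac st-\ln\Big(1+\frac ut\Big)+\frac{nu}{t(t+u)}.
\]
Since $1+u/t=n/(t\eta)$, this is \eqref{eq:score}. Thus $\ell_t\le m(t)$ for every $t$, with equality where $y=0$. Integration in $t$ gives \eqref{eq:L}.

The bounds $\frac1{2t^2}<\kappa(t)<\frac1{2t^2}+\frac1{6t^3}$ are standard. They follow from the formula $\psi'(t)=\int_0^\infty\frac{w}{1-e^{-w}}e^{-tw}\dd w$ and the inequalities $0<\frac w{1-e^{-w}}-1-\frac w2<\frac{w^2}{12}$. Finally, by telescoping,
\[
\kappa(t)<\frac1{t^2(t+1)}+\sum_{j\ge1}\frac1{(t+j-1)(t+j)(t+j+1)}=\frac{t+2}{2t^2(t+1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Let dots denote derivatives in the parameter, at a fixed $v$. Then
\[
\dot\pi_t=(\mu_t-v)\pi_t,\qquad \ddot\pi_t=\big((v-\mu_t)^2-\sigma_t^2\big)\pi_t,\qquad
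\frac12\int_0^\infty|\ddot\pi_t|=\sigma_t^2J(t).
\]
Since $\Lambda(t+1)-\Lambda(t)=\ln(t/n)$ and $\eta=(n/t)e^{-v}$, we have $\eta\pi_t=\pi_{t+1}$ and $m(t)+\ln\eta=\mu_t-v$. So \eqref{eq:score} and Taylor's formula give
\begin{equation}\label{eq:taylor}
\ell_t\pi_t=\pi_t+\dot\pi_t-\pi_{t+1}=-\int_0^1(1-b)\,\ddot\pi_{t+b}\dd b .
\end{equation}
Because $\ell_t$ depends on $x$ only through $v$, we have $S(t)=\frac12\int_0^\infty|\ell_t|\pi_t\dd v$. The claimed bound on $S(t)$ now follows from the triangle inequality.

To see that it is strict, note that $\mu_\tau+\sigma_\tau$ is continuous and strictly decreasing in $\tau$, since $\psi'$ and $|\psi''|$ are decreasing. So, for each $v$ between $\mu_{t+1}+\sigma_{t+1}$ and $\mu_t+\sigma_t$, the integrand in \eqref{eq:taylor} changes sign as $b$ runs over $(0,1)$.

Lastly, $m(t)=\Lambda(t+1)-\Lambda(t)-\Lambda'(t)$, and Taylor's formula gives the identity for $m(t)$.
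\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:J}]
Here $s=1/2$. The density of $tV_t$ is proportional to $\big(t(1-e^{-u/t})\big)^{-1/2}e^{-u}$. This function tends to $u^{-1/2}e^{-u}$ as $t\to\infty$, and for $t\ge1$ it is at most $(1-e^{-u})^{-1/2}e^{-u}$. By dominated convergence and \eqref{eq:Ck}, $J(t)\to C_1/s$. It remains to prove that $\dot J(t)>0$. We fix $t$ and drop it from the subscripts.

\emph{Step 1: a formula for $\dot J$.} The series of $(1-e^{-v})^{-1/2}$ in powers of $e^{-v}$ has positive coefficients. So $\pi$ is a mixture of exponential densities, and hence $\E V^2\ge2\mu^2$. That is, $\sigma\ge\mu$, and so $Z>-1$. Put
\[
\alpha:=\E Z^2\I_{\{Z>1\}}\in(0,1),\qquad \beta:=\E Z\I_{\{Z>1\}} .
\]
Let $z:=(v-\mu)/\sigma$. We have $\dot\mu=-\sigma^2$, $\dot\sigma=-\frac12\sigma^2\E Z^3$ and $\dot\pi=-\sigma z\pi$. Hence $\partial_t(z^2)=2\sigma z+\sigma z^2\E Z^3$. Differentiating $J=\int(z^2-1)_+\pi\dd v$ under the integral sign, we obtain
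\[
\dot J=\sigma\big(2\beta+\alpha\E Z^3-\E Z(Z^2-1)\I_{\{Z>1\}}\big)=-\E(V-\mu)\Psi(Z),
\]
where $\Psi(z):=(z^2-1)\I_{\{z>1\}}-\alpha z^2-2\beta z$. Introduce the Stein kernel $T$ of $\pi$ and the function $R=\Psi'/2$:
\[
T(v):=\frac1{\pi(v)}\int_v^\infty(w-\mu)\pi(w)\dd w>0,\qquad R(z):=z\I_{\{z>1\}}-\alpha z-\beta .
\]
The product $T\pi$ tends to $0$ as $v\downarrow0$ and decays exponentially at $\infty$. Integration by parts gives
\begin{equation}\label{eq:Jdot}
\dot J=-\frac2\sigma\E T(V)R(Z).
\end{equation}

\emph{Step 2: the signs of $R$.} By the definitions of $\alpha$ and $\beta$,
\begin{equation}\label{eq:orth}
\E R(Z)=\E ZR(Z)=0 .
\end{equation}
So $R(z)$ changes sign at least twice as $v$ runs over $(0,\infty)$. On the other hand, $R$ is strictly decreasing on $(-\infty,1]$, jumps upward at $1$, and is strictly increasing on $(1,\infty)$. Hence there are $0<v_1<v_2<\infty$ such that $R(z)$ has the signs $+,-,+$ for $v$ in $(0,v_1)$, $(v_1,v_2)$, $(v_2,\infty)$, respectively.

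\emph{Step 3: comparison of $T$ with affine functions.} Let $\lambda(v):=c_0+c_1v$, where $c_0,c_1\ge0$ are not both $0$. Put $D:=(T-\lambda)\pi$. Then $D(\infty)=0$. Since $-\pi'/\pi=t+\frac1{2(e^v-1)}$, we have $D'=Q\pi$, where
\[
Q(v):=\mu-v-c_1+t\lambda(v)+\frac{c_0+c_1v}{2(e^v-1)} .
\]
The functions $1/(e^v-1)$ and $v/(e^v-1)$ are strictly convex on $(0,\infty)$, and so $Q$ is strictly convex.

Suppose that $D(w_1+)=D(w_2)=0$ for some $0\le w_1<w_2<\infty$. By Rolle's theorem, $Q$ has a zero in $(w_1,w_2)$ and a zero in $(w_2,\infty)$. By strict convexity it has no other zeros, and its signs are $+,-,+$. Therefore
\begin{equation}\label{eq:signs}
D>0\text{ on }(w_1,w_2),\qquad D<0\text{ on }(0,w_1)\cup(w_2,\infty).
\end{equation}

We now make three choices of $\lambda$.

First, take $\lambda(v)=vT(v_1)/v_1$. Then $D(0+)=D(v_1)=0$, and \eqref{eq:signs} gives $T(v_2)/v_2<T(v_1)/v_1$.

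Second, take $\lambda\equiv T(v_1)$. Then $Q$ is strictly decreasing and $D(v_1)=D(\infty)=0$. So $D>0$ on $(v_1,\infty)$, and in particular $T(v_2)>T(v_1)$.

Third, take the affine function $\lambda$ that agrees with $T$ at $v_1$ and $v_2$. By the two inequalities just obtained, its coefficients $c_0$ and $c_1$ are positive. So \eqref{eq:signs} holds with $w_1=v_1$ and $w_2=v_2$. By Step~2, $\big(T(V)-\lambda(V)\big)R(Z)<0$ almost surely. Now \eqref{eq:orth} yields $\E T(V)R(Z)<0$, and $\dot J>0$ by \eqref{eq:Jdot}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:m}]
For $s=1/2$, the Gauss formula for $\psi$ and the Frullani formula give
\[
m(p/2)=\int_0^\infty e^{-pw}M(w)\dd w,\qquad M(w):=\frac2{1+e^{-w}}-\frac{1-e^{-w}}w .
\]
Clearly $M<2$. Also,
\[
M(w)=\tanh\frac w2+\frac{e^{-w}-1+w}w<\frac w2+\frac w2=w .
\]
This proves the first claim.

Let $K(w):=we^{-w/6}-M(w)$, so that
\[
\Delta(p):=(p+\tfrac16)^{-2}-m(p/2)=\int_0^\infty e^{-pw}K(w)\dd w .
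\]
We have
\[
w(e^w+1)K(w)=w^2(e^{5w/6}+e^{-w/6})-2we^w+e^w-e^{-w}
=\sum_{j\ge1}\frac{(a_j+b_j-2)\,w^j}{(j-1)!},
\]
where
\[
a_j:=(j-1)\big(\tfrac56\big)^{j-2},\qquad b_j:=(j-1)\big(-\tfrac16\big)^{j-2}+\frac{1-(-1)^j}j .
\]
The terms with $j=1,2,3$ vanish, and $0<b_j\le2/j$ for $j\ge4$. The sequence $(a_j)$ is nondecreasing up to $j=7$ and decreasing after that. Moreover, $a_4>2$, $a_{10}>2$ and $a_{12}<1.8$. So the coefficients of the series are positive for $4\le j\le10$ and negative for $j\ge12$. Whatever the sign for $j=11$, they change sign exactly once.

It follows that, for some $w_*>0$, $K>0$ on $(0,w_*)$ and $K<0$ on $(w_*,\infty)$. Hence
\[
\Delta(p)\ge e^{-(p-1/6)w_*}\Delta(\tfrac16)\qquad\text{for }p\ge\tfrac16 .
\]
Finally, $\frac1{1+r}\le1-r+r^2-\frac{r^3}2$ for $r\in[0,1]$, and so
\[
m(\tfrac1{12})=12\int_0^1\frac{\mathrm dz}{1+z^6}-\ln7
\le12\big(1-\tfrac17+\tfrac1{13}-\tfrac1{38}\big)-\ln7<10.9-1.9=9 .
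\]
Thus $\Delta(1/6)>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
At a fixed $\xi$ we have $\partial_tg_t=\ell_tg_t$, so that $S(t)=\frac12\int_\R|\partial_tg_t|$. For purely imaginary $z$, write $\hat g(z):=\int_\R e^{z\xi}g(\xi)\dd\xi$. Then
\[
\hat g_t(z)=t^z\,\frac{\Gamma(s+z)\Gamma(t-z)}{\Gamma(s)\Gamma(t)}.
\]
Using the series for $\psi$ and the identity $\frac1t=\sum_{j\ge0}\frac1{(t+j)(t+j+1)}$, we find
\[
\frac{\partial_t\hat g_t(z)}{\hat g_t(z)}=\frac zt+\psi(t-z)-\psi(t)
=-z(z+1)\sum_{j\ge0}\frac1{(t+j)(t+j+1)(t+j-z)} .
\]
Now $-z(z+1)\hat g_t(z)$ is the transform of $h_t'=g_t'-g_t''$, and the last sum is the transform of
\[
\chi(\xi):=\I_{\{\xi>0\}}\sum_{j\ge0}\frac{e^{-(t+j)\xi}}{(t+j)(t+j+1)} .
\]
Therefore $\partial_tg_t=h_t'*\chi$ almost everywhere. Since $\chi\ge0$ and $\int\chi=\kappa(t)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Omega}]
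Here $s>1$. Since $g_t'/g_t=-ty/(n+y)$,
\[
h_t=g_t\,\frac{n+(t+1)y}{n+y},\qquad h_t'=t\,g_t\,\frac{sn-(t+1)y^2}{(n+y)^2}.
\]
Put
\[
r:=\sqrt{\frac{sn}{t+1}},\qquad \eps:=\frac rn,\qquad \delta:=\frac rs .
\]
Then $0<\eps<\delta<1$, $\eps\delta=\frac1{t+1}$ and $\eps^2=\frac s{n(t+1)}$. As $\xi$ increases, $h_t$ falls from $0$ to a minimum $-H_-$ at $y=-r$, rises to a maximum $H_+$ at $y=r$, and falls back to $0$. Thus $\Omega=H_++H_-$.

As $t\to\infty$, we have $r\to\sqrt s$ and $h_t\to u^se^{-u}(1+y)/\Gamma(s)$ locally uniformly, whence $\Omega(t)\to C_k$. It therefore suffices to prove that
\begin{equation}\label{eq:goal}
\frac{\mathrm d}{\mathrm dt}\ln\Omega>\frac{\mathrm d}{\mathrm dt}\ln\frac{t+1}{n+1}=\eps^2\,\frac n{n+1}.
\end{equation}

\emph{Step 1: the derivative of $\Omega$.} Since $h_t'=0$ at $y=\pm r$, the derivative of $\ln H_\pm$ in $t$ is the value at $y=\pm r$ of
\[
\partial_t\ln|h_t|=\ell_t+\frac{y(s+y)}{(n+y)\big(n+(t+1)y\big)} .
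\]
At these two points $y\big(n+(t+1)y\big)=n(s+y)$, so the last fraction equals $\frac{y^2}{n(n+y)}$. By \eqref{eq:score},
\[
\frac{\mathrm d}{\mathrm dt}\ln H_\pm=m(t)\pm\eps-\ln(1\pm\eps).
\]
With $\theta:=(H_+-H_-)/(H_++H_-)$, this gives
\begin{equation}\label{eq:series}
\frac{\mathrm d}{\mathrm dt}\ln\Omega=m(t)+\sum_{j\ge1}\eps^{2j}\Big(\frac1{2j}-\frac{\theta\eps}{2j+1}\Big).
\end{equation}

\emph{Step 2: a bound on $\theta$.} At $y=\pm r$ we have $n+(t+1)y=(t+1)r(\delta\pm1)$. Hence $H_\pm=c\,(1\pm\delta)^{s+1}(1\pm\eps)^{-n-1}$, with the same $c>0$ for both signs. Writing $\alpha:=\artanh\eps$ and $\beta:=\artanh\delta$, we get
\[
\artanh\theta=(s+1)\beta-(n+1)\alpha .
\]
Next, $1-\delta^2=\frac{t(s-1)}{s(t+1)}$ and $1-\eps^2=\frac{t(n+1)}{n(t+1)}$, so that
\[
(s-1)\sinh2\beta=\frac{2r(t+1)}t=(n+1)\sinh2\alpha .
\]
Since $\alpha<\beta$ and $w/\sinh w$ decreases in $w>0$, it follows that $(s-1)\beta<(n+1)\alpha$. Thus $\artanh\theta<2\beta$, and
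\[
\theta\eps<\frac{2\delta\eps}{1+\delta^2}<\frac{2\delta\eps}{1+\delta\eps}=\frac2{t+2}.
\]

\emph{Step 3: conclusion.} By Step~2, all the terms of the series in \eqref{eq:series} are positive; we keep the first two. By \eqref{eq:kappa}, $m(t)>\frac s{2tn}=\frac{\eps^2}2\big(1+\frac1t\big)$. So
\[
\frac2{\eps^2}\,\frac{\mathrm d}{\mathrm dt}\ln\Omega>2+\frac1t-\frac4{3(t+2)}+\eps^2\Big(\frac12-\frac4{5(t+2)}\Big),
\]
and \eqref{eq:goal} reduces to
\begin{equation}\label{eq:last}
\frac1t+\frac2{n+1}+\eps^2\Big(\frac12-\frac4{5(t+2)}\Big)\ge\frac4{3(t+2)} .
\end{equation}
The three terms on the left are positive. If $t\le6$, the first of them alone is at least $\frac4{3(t+2)}$. If $t>6$, the coefficient of $\eps^2$ exceeds $\frac25$, and
\[
\frac1{n+1}+\eps^2>\frac{t+1+s}{(n+1)(t+1)}=\frac1{t+1}.
\]
The left-hand side of \eqref{eq:last} then exceeds $\frac1t+\frac2{5(t+1)}>\frac7{5(t+2)}>\frac4{3(t+2)}$.
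\end{proof}

\end{document}
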